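# Optimal Privacy of Information Sharing Schemes with Feedback in Cloud-based Estimation of a Scalar Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ identical sensors measures a real-valued common process together with a private, finite-valued local process. An honest but curious cloud estimates the common process without a trusted aggregator or secret keys. We study the least total mutual information that the sensors must leak, over all public interactive schemes. For identifiable finite-alphabet sensor models that are positive and analytic in the common process, the answer is governed by an index $k$ of the model. When $k$ is finite, the leakage threshold for estimation at rate $M^{-1/2}$ in $r$ rounds is $M^{1/(1+k+\dots+k^{r-1})}$. Above it, the optimal asymptotic variance is a staircase function of the leakage exponent, whose levels and breakpoints we identify. With unrestricted rounds, the threshold is $M$ for $k=0$, $\log M$ for $k=1$ and, under a separation condition, constant for $2\le k<\infty$. For additive Gaussian measurements with a binary local process and $q$ quantization levels, $k=q-2$. For unquantized Gaussian measurements and unrestricted rounds, we find the optimal variance under every diverging sublinear leakage budget.

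## I. Introduction

### A. Motivation

A sensor that reports to a cloud usually measures more than the quantity of interest. Its reading also reflects its own surroundings, which may be private. Nekouei, Skoglund and Johansson [1] modeled this by a common process seen by all sensors and a local process at each sensor. They analyzed two information sharing schemes. In their local scheme, each sensor reports its own estimate, and its privacy loss tends to a constant that is in general positive. In their global scheme, the cloud sees only a noisy sum of the measurements, and the loss per sensor is $O(1/M)$.

The global scheme needs a mechanism that hides the summands. A designer who lacks one needs to know whether a constant loss is unavoidable. More generally, what is the least loss that any scheme can achieve, and what does it cost in accuracy and in rounds of communication?

### B. Contributions

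We answer these questions for identical sensors and a real-valued common process, whereas the common process in [1] is finite-valued. The schemes may be randomized, may use feedback, and may query a sensor many times. The general results concern identifiable finite-alphabet models that are positive and analytic in the common process.

We introduce a sequence $J_0\ge J_1\ge\cdots$, where $J_j(y)$ is the largest Fisher information of a message that is perfectly private to order $j$ at the value $y$. The last index with $J_j>0$ is the *privacy order* $k$.

1. For finite $k$ and $r$ rounds, estimation at rate $M^{-1/2}$ becomes possible at total leakage $M^{1/(1+k+\dots+k^{r-1})}$. Between explicit breakpoints, the optimal asymptotic variance is exactly $1/J_j$ (Theorem 1). In particular, without feedback this rate forces a nonvanishing average loss per sensor.
2. With unrestricted rounds, the threshold is $M$ if $k=0$ and $\log M$ if $k=1$. If $2\le k<\infty$ and a separation condition holds, it is constant, and reaching it takes $(1+o(1))\log_k\log M$ rounds (Theorem 2).
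3. For the measurement equation of [1] with Gaussian noise, every diverging budget allows the same variance as any sublinear budget. Feedback alone thus brings the loss per sensor within an arbitrarily slowly growing factor of $1/M$. With a binary local process and a $q$-level quantizer, $k=q-2$ (Theorem 3).

### C. Related Work

Privacy-aware estimation at a single trusted estimator was studied in [2], and decentralized detection with a private hypothesis shared by all sensors in [3]. Ke, Wang and Zhang [4] derived a privacy-preserving Cramér–Rao bound in which the measurement itself is protected.

The closest converse is due to Barnes and Özgür [5]. For sub-Gaussian scores, they bound the Fisher information of an interactive transcript by a multiple of its mutual information with the measurements. Protecting entire measurements therefore costs leakage of order $M$, as in our case $k=0$. The other regimes arise because only the local processes are private. Steinberger [6] showed that the optimal variance under local differential privacy is the inverse of a maximized Fisher information, attained by tuning a channel to a pilot estimate. Our schemes use this device too.

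The linear-algebraic description of perfect privacy and its reduction to a linear program are from [7], [8]. Functions that eliminate a latent variable appear in [9], and higher-order orthogonality to a nuisance parameter in [10]. Our stage sizes resemble the grids used for batched bandits [11]. Separations between interactive models are known for specially constructed problems in local differential privacy [12]. To our knowledge, the thresholds and the variance staircase below are new.

Section II gives the model, Section III the results and Section IV examples. Section V concludes, and the appendices contain the proofs.

## II. System Model

The processes in [1] are independent over time, so we consider one time instant. Let $Y$ be the common process, $X^i$ the local process of sensor $i$, and $Z^i$ its measurement. Except in Theorem 3(b), we assume the following.

1. $Y$ has a continuous positive density $\mu$ on a compact interval $\mathcal Y$.
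2. The $X^i$ are i.i.d. with positive probabilities $p(x)$ on a finite set $\mathcal X$, and are independent of $Y$. Given all of these, the $Z^i$ are independent with laws $W_{X^i,Y}$ on a set $\mathcal Z$ of size $q$.
3. Each $W_{x,y}(z)$ is positive and real analytic in $y$ on a neighborhood of $\mathcal Y$. The map $y\mapsto P_y=\sum_xp(x)W_{x,y}$ is one-to-one on $\mathcal Y$.

Put $v_{x,y}=W_{x,y}-P_y$, and write $u[f]=\sum_zu(z)f(z)$ for $u,f\in\mathbb R^{\mathcal Z}$. Primes and superscripts $(a)$ denote derivatives in $y$. We write $\Pr_y$ and $\mathsf E_y$ for conditioning on $Y=y$. Positive constants $c,C$ may change between lines and never depend on $M$.

#### 1) Estimation Problem

In each round of an *$r$-round scheme*, every sensor sends a message from a finite set. The message may depend on the sensor's measurement, its independent private randomness, public randomness, and all messages of earlier rounds, which the cloud relays faithfully. The transcript $\Pi$ consists of the messages and the public randomness. The cloud outputs $\hat Y=\hat Y(\Pi)\in\mathcal Y$.

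Consider a sequence of schemes indexed by $M$, and a function $J\ge0$ on $\mathcal Y$.

- The sequence *attains $J$* if $(Y,\sqrt M(\hat Y-Y))$ converges in law to $(Y,\xi/\sqrt{J(Y)})$, where $\xi$ is an independent standard Gaussian variable.
- It is *limited by $J$* if, for every interval $A\subseteq\mathcal Y$,
$$\lim_{K\to\infty}\liminf_{M\to\infty}\mathsf E\big[1_{\{Y\in A\}}\min\{M(\hat Y-Y)^2,K\}\big]\ge\mathsf E\big[1_{\{Y\in A\}}/J(Y)\big].$$
- It *fails* if $\sqrt M|\hat Y-Y|\to\infty$ in probability.

If some sequence in a class attains $J$ and all are limited by $J$, we call $1/J$ the optimal asymptotic variance of the class.

#### 2) Privacy Metric

The privacy level of sensor $i$ is $\mathsf H[X^i|\Pi,Y]$, and the *total leakage* is
$$L=\sum_{i=1}^M\big(\mathsf H[X^i]-\mathsf H[X^i|\Pi,Y]\big)=\sum_{i=1}^M\mathsf I[X^i;\Pi|Y].$$
A public random relabeling of the sensors makes every term equal to $L/M$. The privacy level in [1] is $\mathsf H[X^i|\Pi]$. Conditioning also on $Y$ corresponds to the auxiliary model of that paper. The first lemma compares the two.

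**Lemma 1.** *For every scheme and every sensor,*
$$0\le\mathsf I[X^i;\Pi|Y]-\mathsf I[X^i;\Pi]\le C\,\mathsf E[(\hat Y-Y)^2].$$

*Proof:* See Appendix A.

Our upper bounds on leakage therefore hold in the metric of [1]. For schemes with mean square error $O(1/M)$, the two totals differ by $O(1)$, so the diverging lower bounds carry over as well.

## III. Privacy Analysis of Schemes with Feedback

### A. Private Fisher Information

A *channel* is a finite family $Q=(Q_o)$ of nonnegative vectors in $\mathbb R^{\mathcal Z}$ with sum $\mathbf 1$. Here $Q_o(z)$ is the probability of output $o$ given $z$. Its Fisher information is
$$F(Q,y)=\sum_o\frac{P_y'[Q_o]^2}{P_y[Q_o]},$$
with zero vectors omitted. Define
$$V_j(y)=\operatorname{span}\{v^{(a)}_{x,y}:x\in\mathcal X,\ 0\le a<j\}.$$
A channel is *$j$-private at $y$* if every $Q_o$ is orthogonal to $V_j(y)$. For $j=1$, this says that its output is independent of the local process given $Y=y$. Set
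$$J_j(y)=\sup\{F(Q,y):Q\text{ is }j\text{-private at }y\}.$$
Thus $J_0$ is the ordinary Fisher information. Call $y$ *regular* if, for every $j$, the spaces $V_j(y)$ and $V_j(y)+\mathbb RP_y'$ have their largest dimensions over $\mathcal Y$.

**Lemma 2.** *All but finitely many points are regular. The supremum $J_j(y)$ is attained, is the value of a finite linear program, and is positive exactly when $P_y'\notin V_j(y)$. On any compact set of regular points, $J_j$ is continuous, and there is a constant $C$ such that every channel satisfies*
$$F(Q,y)\le J_j(y)+C\sum_o\sum_x\sum_{a<j}\big|v^{(a)}_{x,y}[Q_o]\big|.\tag{1}$$

*Proof:* See Appendix B.

Each $J_j$ is therefore positive at all regular points or at none. The *privacy order* is
$$k=\sup\{j:J_j>0\text{ at regular points}\}\in\{0,1,\dots,\infty\}.$$
The case $k=\infty$ is the degenerate one in which a fixed informative channel is perfectly private at every $y$. For finite $k$, put $\nu_0=0$ and $\nu_{t+1}=1+k\nu_t$, so that $\nu_t=1+k+\dots+k^{t-1}$.

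### B. Privacy Level with a Fixed Number of Rounds

The next lemma bounds the accuracy that a given leakage can buy, however many sensors there are.

**Lemma 3.** *Let $k<\infty$ and let $A$ be a closed interval of regular points. There is a constant $C$, depending only on the model and $A$, with the following property. For every $r$-round scheme, every $\delta>0$ and every integer $n\ge0$, the probability $\beta=\Pr(Y\in A,\,|\hat Y-Y|\le\delta)$ satisfies*

*(a) $\beta\le C(r4^{-n}L+2^{n\nu_r}\delta)$;*

*(b) $\beta\le C(L+\delta)$;*

*(c) $\beta\le C(4^{-n}L+2^n\delta)$ if $k=0$;*

*(d) $\beta\le C(L/(n+1)+2^n\delta)$ if $k=1$.*

*Proof:* See Appendix C.

The main theorem shows that the resulting threshold is tight and finds the optimal variance above it.

**Theorem 1.** *Under Assumptions 1–3, let $k<\infty$, $r\ge1$ and $0\le j\le k$, and put*
$$\alpha_{r,j}=\frac1{1+j\,\nu_{r-1}}.$$

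*(a) If $r\ge2$, $j\ge1$ and $B_M/M^{\alpha_{r,j}}\to\infty$, some sequence of $r$-round schemes with $L\le B_M$ attains $J_j$.*

*(b) Every sequence of $r$-round schemes with $L=o(M^{\alpha_{r,j}})$ is limited by $J_{j+1}$. If $j=k$, it fails.*

*Proof:* See Appendices D and E.

When $r=1$ or $j=0$, the exponent is one, and sending the measurements attains $J_0$ with $L=O(M)$. Since $\alpha_{r,k}=1/\nu_r$, the threshold for the rate $M^{-1/2}$ is $M^{1/\nu_r}$ for every $r$. For $r\ge2$ and $1\le j\le k$, the optimal asymptotic variance equals $1/J_j$ throughout the range
$$M^{\alpha_{r,j}}\ll B_M\ll M^{\alpha_{r,j-1}}.$$

The exponents have a simple origin. A channel that is $j$-private at a guess $u$ leaks $O(|u-Y|^{2j})$. A better guess therefore lets more sensors speak at the same cost, and they produce a still better guess. Early rounds use order $k$, and the last round uses the lowest order that the budget allows.

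### C. Privacy Level with Unrestricted Rounds

Now let the number of rounds grow with $M$. To keep the leakage bounded, our scheme also detects badly wrong guesses privately. It uses the *separation condition*
$$\text{for almost every }u:\qquad P_y-P_u\notin V_1(u)\quad\text{for all }y\ne u.\tag{S}$$

**Theorem 2.** *Under Assumptions 1–3, the following hold for schemes with any number of rounds.*

*(a) Every sequence with $L=o(M)$ is limited by $J_1$. If $k=0$, it fails.*

*(b) If $k\ge1$ and $B_M/\log M\to\infty$, then $J_1$ is attained with $L\le B_M$. Two rounds suffice if $k=\infty$. If $k=1$, every sequence with $L=o(\log M)$ fails.*

*(c) If $k\ge2$, (S) holds and $B_M\to\infty$, then $J_1$ is attained with $L\le B_M$. For finite $k$, this takes at most $\log_k\log M+O(1)$ rounds.*

*(d) Let $2\le k<\infty$ and $\epsilon>0$. A sequence fails if $L\to0$. It also fails if $L=O(\log M)$ and it has at most $(1-\epsilon)\log_k\log M$ rounds.*

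*Proof:* See Appendices D and E.

Thus, for $k\ge1$, the exact price of a vanishing loss per sensor is that the variance $1/J_0$ becomes $1/J_1$. In case (c), reducing the budget from $o(M)$ to any diverging sequence costs no further accuracy.

### D. Privacy Level for Additive Gaussian Measurements

Consider the measurement equation of [1],
$$Z^i=Y+X^i+N^i,\tag{2}$$
with $Y$ and $X^i$ as before, $\mathcal X\subset\mathbb R$ of size $m\ge2$, and independent $\mathcal N(0,\sigma_N^2)$ noises, $\sigma_N>0$. Let $J^*$ be the supremum of the Fisher information at $y$ over finite-output channels of $Z^i$ whose output is independent of $X^i$ given $Y=y$. By translation invariance, $J^*$ does not depend on $y$.

**Theorem 3.**

*(a) Suppose that the sensors observe (2) only through a fixed quantizer with thresholds $t_1<\dots<t_{q-1}$, where $q\ge2$. Then Assumptions 1–3 hold. If $m=2$, then $k=q-2$. If $q\ge2m$, then $k\ge\lfloor q/m\rfloor$ and (S) holds.*

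*(b) Suppose that the sensors observe (2) without quantization. Then $J^*>0$, and every sequence with $L=o(M)$ is limited by $J^*$. For any $B_M\to\infty$, the value $J^*$ is attained with $L\le B_M$ in $O(\log\log M)$ rounds. For any $\epsilon>0$, it is attained with $L\le M^\epsilon$ in three rounds.*

*Proof:* See Appendix F.

## IV. Numerical Results

The table evaluates the leakage threshold for the rate $M^{-1/2}$ in the quantized Gaussian model with a binary local process. The entries follow from Theorems 1–3. They do not depend on the quantizer's thresholds or on the noise variance.

| Levels $q$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | Unrestricted |
|---|---|---|---|---|---|
| 2 | $M$ | $M$ | $M$ | $M$ | $M$ |
| 3 | $M$ | $M^{1/2}$ | $M^{1/3}$ | $M^{1/4}$ | $\log M$ |
| 4 | $M$ | $M^{1/3}$ | $M^{1/7}$ | $M^{1/15}$ | $1$ |
| 5 | $M$ | $M^{1/4}$ | $M^{1/13}$ | $M^{1/40}$ | $1$ |

All levels of the staircase can be distinct. Let $\mathcal Y=[0,1]$, let $X^i$ be uniform on $\{\pm1\}$, and put
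$$W_{x,y}(l,s)=\frac{1+s(y+xy^l)/3}{2(k+1)},\qquad l\in\{0,\dots,k\},\ s\in\{\pm1\}.$$
The point $y=0$ is regular. A channel is $j$-private there exactly when it ignores $s$ whenever $l<j$. Hence $J_j(0)=(k+1-j)/(9(k+1))$ for $j\le k+1$. The privacy order is $k$, and by continuity $J_0>J_1>\dots>J_k$ near zero.

## V. Conclusions and Future Work

For positive, analytic and identifiable finite-alphabet sensor models of finite privacy order, we found the leakage thresholds for every fixed number of rounds and the optimal variance between them. For unquantized additive Gaussian measurements, feedback gives essentially the order of privacy that [1] obtains by summation.

Our guarantees concern expected leakage and the limiting law of the error. We have not determined the variance at budgets of exactly the threshold order, or the fixed-round thresholds for $k=\infty$ and for unquantized sensors. Vector-valued common processes and a cloud that falsifies its feedback also remain open.

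## Appendix A: Proof of Lemma 1

Order the messages by round, and within a round by sensor. This gives $T=rM$ steps, with round $t$ ending at step $tM$. Let $\Pi_l$ be the transcript after $l$ steps. Probabilities of individual transcripts are understood conditionally on the public randomness.

We use the standard product structure of protocols [13]. Fix a value $h$ of $\Pi_l$. Consider the probability that sensor $i$, holding $z$ and shown the earlier rounds of $h$, produces its messages in $h$. Let $f_{i,l}$ be this function of $z$, normalized to have sum one. The probability of $h$ given the measurements is proportional to $\prod_if_{i,l}(z^i)$, so
$$\Pr\nolimits_y(h)=c(h)\prod_iP_y[f_{i,l}].\tag{3}$$
Given $Y=y$ and $\Pi_l$, the pairs $(X^i,Z^i)$ are independent, and
$$\Pr\nolimits_y(X^i=x|\Pi_l)=p(x)\frac{W_{x,y}[f_{i,l}]}{P_y[f_{i,l}]}=p(x)\Big(1+\frac{v_{x,y}[f_{i,l}]}{P_y[f_{i,l}]}\Big).\tag{4}$$
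Uniformly over normalized $f$, the functions $W_{x,y}[f]$ and $P_y[f]$ are bounded away from zero and have bounded derivatives. Hence (4) is bounded away from zero and Lipschitz in $y$.

Since $X^i$ and $Y$ are independent, the difference in the lemma equals $\mathsf I[X^i;Y|\Pi]$. This is at most the expected Kullback–Leibler divergence of (4) at $y=Y$ from (4) at $y=\hat Y$. That divergence is at most $C(\hat Y-Y)^2$. ∎

## Appendix B: Proof of Lemma 2

Let $V_\infty$ be the span of all the $v_{x,y}$. By analyticity, $V_{j_0}(y_0)=V_\infty$ for some $j_0$ and $y_0$, so regularity needs checking only for $j\le j_0$. An analytic matrix has maximal rank outside a finite subset of $\mathcal Y$. This proves the first claim.

On the nonnegative orthant, $\gamma(f)=P_y'[f]^2/P_y[f]$ is convex and homogeneous of degree one. It is also Lipschitz, because $P_y'[f]/P_y[f]$ is bounded. Let $e_1,e_2,\dots$ generate the finitely many extreme rays of the cone $\{f\ge0:f\perp V_j(y)\}$. Splitting each $Q_o$ along these rays and merging parallel pieces cannot decrease $F$. Therefore
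$$J_j(y)=\max\Big\{\sum_a\lambda_a\gamma(e_a):\lambda_a\ge0,\ \sum_a\lambda_ae_a=\mathbf 1\Big\}.$$
If $P_y'\in V_j(y)$, this is zero. Otherwise choose $g\perp V_j(y)$ with $\|g\|_\infty\le1$ and $P_y'[g]\ne0$. Since $\mathbf 1\perp V_j(y)$, the channel $(\mathbf 1\pm g)/2$ shows that $J_j(y)>0$.

For (1), let $\mathsf P$ be the orthogonal projection onto $V_j(y)$. Put $\eta_o=\|\mathsf PQ_o\|_\infty$, $\eta=\sum_o\eta_o$ and
$$\tilde Q_o=\frac{Q_o-\mathsf PQ_o+\eta_o\mathbf 1}{1+\eta}.\tag{5}$$
As $\mathsf P\mathbf 1=0$, this is a $j$-private channel. The Lipschitz property gives
$$F(Q,y)\le(1+\eta)F(\tilde Q,y)+C\eta\le J_j(y)+C\eta.$$
On a compact set of regular points, the matrix of generators of $V_j(y)$ has constant rank and hence a bounded pseudoinverse. So $\eta$ is at most a constant times the sum in (1).

Finally, apply (1) at $y$ to a channel that is optimal at $u$. Both the sum in (1) and $|F(Q,u)-F(Q,y)|$ are $O(|u-y|)$. Thus $J_j(u)\le J_j(y)+C|u-y|$, which gives continuity. ∎

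## Appendix C: Proof of Lemma 3

Constants in this appendix do not depend on the scheme or on $r$.

**Step 1: martingales.** For any vector $u$, the process $u[f_{i,l}]/P_y[f_{i,l}]$ is a martingale under $\Pr_y$. Indeed, it is the conditional expectation of $u(Z^i)/P_y(Z^i)$ given $\Pi_l$. Define the following functions of $y$:
$$s_{i,l}=\frac{P_y'[f_{i,l}]}{P_y[f_{i,l}]},\qquad S_l=\sum_is_{i,l},\qquad D^j_l=\sum_{i,x}\sum_{a\le j}\Big(\frac{v^{(a)}_{x,y}[f_{i,l}]}{P_y[f_{i,l}]}\Big)^2.$$
By (3), $S_l$ is the score of $\Pi_l$. Only one $s_{i,l}$ changes at each step. Hence, for every stopping time $\sigma\le T$,
$$\mathsf E_yS_\sigma^2=\sum_i\mathsf E_ys_{i,\sigma}^2.\tag{6}$$
Let $\ell(y)=\sum_i\mathsf I[X^i;\Pi|Y=y]$, so that $\int_A\ell\le CL$. Optional stopping, (4) and Pinsker's inequality give
$$\mathsf E_yD^0_\sigma\le\mathsf E_yD^0_T\le C\ell(y).\tag{7}$$
On $A$ we have $P_y'\in V_{k+1}(y)$, with bounded coefficients by constant rank. So (6) gives
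$$\mathsf E_yS_\sigma^2\le C\,\mathsf E_yD^k_\sigma.\tag{8}$$

**Step 2: a Markov-type inequality.** Let $\mathcal G$ be a finite-dimensional space of functions analytic near $\mathcal Y$, and fix $a$. For every interval $I\subseteq\mathcal Y$ and every $g\in\mathcal G$,
$$\int_I(g^{(a)})^2\le C|I|^{-2a}\int_Ig^2.\tag{9}$$
To see this, fix a norm on $\mathcal G$. By analyticity and compactness, there is $N>a$ such that $\sum_{b<N}|g^{(b)}(y)|\ge c\|g\|$ for all $y$ and $g$. Write $I=[y,y+\Delta]$ and rescale $g$ to $[0,1]$. For small $\Delta$, its Taylor polynomial of degree below $N$ has $L^2$ norm at least $c\Delta^{N-1}\|g\|$. The remainder and its $a$th derivative are $O(\Delta^N\|g\|)$. Equivalence of norms on polynomials now gives (9) for $\Delta$ below a fixed constant. Longer intervals are split into boundedly many equal pieces.

**Step 3: stopping times.** For an interval $I\subseteq A$, let $\tau(I)$ be the first step $l$ at which the oscillation of $y\mapsto\log\Pr_y(\Pi_l)$ on $I$ exceeds one. Put $\tau(I)=\infty$ if there is no such step. Subintervals have later stopping times.

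By (3) and positivity, one message changes a likelihood ratio by a bounded factor. So the laws of $\Pi_{\tau(I)\wedge T}$ under $\Pr_y$, for $y\in I$, are *comparable*: their ratios are bounded by a constant.

Let $\sigma\le T$ be a stopping time. On the event $\tau(I)\le\sigma$, the Cauchy–Schwarz inequality gives $1\le|I|\int_IS^2_{\tau(I)\wedge\sigma}\,dy$. Take expectations, and use comparability and optional stopping, to obtain
$$\int_I\Pr\nolimits_y(\tau(I)\le\sigma)\,dy\le C|I|^2\int_I\mathsf E_yS_\sigma^2\,dy.\tag{10}$$

Divide $A$ into $2^n$ equal cells of *level $n$*, and let $I_n(y)$ be the cell containing $y$. Put
$$\omega(n,t)=\int_A\Pr\nolimits_y\big(\tau(I_n(y))\le tM\big)\,dy,\qquad\omega_n=\omega(n,r).$$
In each cell $I$, comparability with a fixed $y_0\in I$ gives
$$\int_I\Pr\nolimits_y\big(\tau(I)=\infty,\ |\hat Y-y|\le\delta\big)\,dy\le C\,\mathsf E_{y_0}\int_I1_{\{|\hat Y-y|\le\delta\}}\,dy\le C\delta.$$
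Consequently,
$$\beta\le C(\omega_n+2^n\delta).\tag{11}$$

**Step 4: the effect of one round.** For $0\le t<r$, define the stopping time
$$\sigma(I,t)=\begin{cases}\tau(I),&\tau(I)\le tM,\\(t+1)M,&\text{otherwise.}\end{cases}$$
We claim that, for $\sigma=\sigma(I,t)$ or $\sigma=\tau(I)\wedge T$, and for $j\le k$,
$$\int_I\mathsf E_yD^j_\sigma\,dy\le C|I|^{-2j}\int_I\ell.\tag{12}$$
The key point is that the laws of the single vector $f_{i,\sigma}$ are comparable over $y\in I$, even when those of $\Pi_\sigma$ are not. This is immediate for $\sigma=\tau(I)\wedge T$. For $\sigma=\sigma(I,t)$, the vector is determined by $\Pi_{\tau(I)\wedge tM}$ and, if $\tau(I)>tM$, by sensor $i$'s own message in round $t+1$. The conditional laws of that one message are comparable by positivity.

We may therefore replace $\mathsf E_y$ by $\mathsf E_{y_0}$ in the term of sensor $i$, and drop the denominators, at the cost of a constant. Apply (9) to $y\mapsto v_{x,y}[f_{i,\sigma}]$, which lies in a fixed finite-dimensional space. Then restore the denominators and $\mathsf E_y$. Summing over $i$ and using (7) proves (12).

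**Step 5: parts (a)–(c).** Let $I$ be a cell of level $n\nu_t$, and let $I'\subseteq I$ be a cell of level $n\nu_{t+1}$. If $\tau(I')\le(t+1)M$, then either $\tau(I)\le tM$ or $\tau(I')\le\sigma(I,t)$. Apply (10) to each $I'$, sum, and use (8) and (12):
$$\omega(n\nu_{t+1},t+1)\le\omega(n\nu_t,t)+C4^{-n\nu_{t+1}}4^{kn\nu_t}L.$$
Since $\nu_{t+1}-k\nu_t=1$ and $\omega(0,0)=0$,
$$\omega(n\nu_t,t)\le Ct4^{-n}L.\tag{13}$$
With (11), this proves (a).

Taking $\sigma=\tau(A)\wedge T$ in (8), (10) and (12) gives $\omega_0\le CL$, and hence (b). If $k=0$, then (7), (8) and (10) with $\sigma=T$ give $\omega_n\le C4^{-n}L$, and hence (c).

**Step 6: part (d).** Here we show that the costs of different scales add, even if sensors are queried repeatedly. Put $\tau_n=\tau(I_n(y))\wedge T$, and define vectors indexed by $(i,x)$:
$$R_n(y)=\Big(\frac{v_{x,y}[f_{i,\tau_n}]}{P_y[f_{i,\tau_n}]}\Big)_{i,x},\qquad R_{-1}=0,\qquad U_n=R_n-R_{n-1}.$$
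Write $\|U\|^2=\int_A\mathsf E_y|U(y)|^2dy$. For fixed $y$, the times $\tau_n$ are nondecreasing. Orthogonality of martingale increments and (7) give
$$\sum_n\|U_n\|^2\le CL.\tag{14}$$

On a cell $I$ of level $n$, the function $U_n$ is determined by $\Pi_{\tau(I)\wedge T}$. Each coordinate has the form $g(y)/(P_y[f]P_y[\tilde f])$, with $g$ in the span of the products $v_{x,y}(z)P_y(\tilde z)$. The denominator is bounded above and away from zero, and has a bounded derivative. Comparability and (9) yield $\|U_n'\|\le C2^n\|U_n\|$, with derivatives taken within cells.

Next, use the identity
$$\frac{v_{x,y}'[f]}{P_y[f]}=\Big(\frac{v_{x,y}[f]}{P_y[f]}\Big)'+\frac{v_{x,y}[f]}{P_y[f]}\cdot\frac{P_y'[f]}{P_y[f]}.$$
It shows that $D^1_{\tau_n}\le C(|R_n|^2+|R_n'|^2)$. By (8) with $k=1$ and (10),
$$\omega_n\le C4^{-n}\Big(\sum_{a\le n}2^a\|U_a\|\Big)^2\le C\sum_{a\le n}2^{a-n}\|U_a\|^2.$$
So $\sum_n\omega_n\le CL$ by (14). Since $\omega_n$ is nonincreasing, $\omega_n\le CL/(n+1)$. Now (11) proves (d). ∎

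## Appendix D: Proof of the Converse Parts of Theorems 1 and 2

**Failure.** Finitely many closed intervals of regular points carry probability arbitrarily close to one. So it suffices to show that $\beta\to0$ in Lemma 3 when $\delta=K/\sqrt M$ with $K$ fixed.

In Theorem 1(b), choose $n=n_M$ with
$$L+1\ll4^n\ll M^{\alpha_{r,j}}.\tag{15}$$
For $j=k$, Lemma 3(a) then gives failure. In Theorem 2(a), use Lemma 3(c) with $L+1\ll4^n\ll M$. In Theorem 2(b), use Lemma 3(d) with $n=\lfloor\frac14\log_2M\rfloor$.

The first claim of Theorem 2(d) follows from Lemma 3(b). For the second, use Lemma 3(a) with $4^n\asymp\log^2M$. Then $r4^{-n}L\to0$, and $2^{n\nu_r}=M^{o(1)}$ because $\nu_r\le k^r\le(\log M)^{1-\epsilon}$.

**Variance bounds.** Fix a closed interval $A$ of regular points. For $j\ge1$, take $n$ as in (15), use the cells $I$ of level $n\nu_{r-1}$, and put $\sigma=\sigma(I,r-1)$ on each cell. For $j=0$, use the single cell $A$ and $\sigma=T$. This case needs no restriction on $r$ or $k$, so it also proves Theorem 2(a).

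In both cases the cells are much longer than $M^{-1/2}$. By (7), (12) and (13),
$$\int_A\Pr\nolimits_y(\sigma<T)\,dy\to0,\qquad\frac1M\int_A\mathsf E_yD^j_\sigma\,dy\to0.\tag{16}$$
For $j\ge1$, the second limit uses $4^{jn\nu_{r-1}}L=o(M)$.

Fix $y$ and the public randomness. The vectors $Q_h(z)=\Pr_y(\Pi_\sigma=h|Z^i=z)$ form a channel, and $Q_h$ is proportional to $f_{i,\sigma}$. Apply (1) to it with index $j+1$. Averaging over the sensors and the public randomness, and using (6) and Jensen's inequality, gives
$$\frac1M\mathsf E_yS_\sigma^2\le J_{j+1}(y)+e_M(y),\qquad e_M(y)=C\big(\mathsf E_yD^j_\sigma/M\big)^{1/2}.\tag{17}$$
By (16), $e_M\to0$ in $L^1(A)$.

We now use the van Trees inequality [14]. For a smooth model with Fisher information $F(y)$, and a continuously differentiable prior $\lambda$ that vanishes at the ends of its interval, it bounds the Bayes mean square error below by $1/(\int\lambda F+\int\lambda'^2/\lambda)$.

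Put $w=\frac12\sqrt{K/M}$. For each $u$ such that $[u-w,u+w]$ lies in a cell, take the prior
$$\lambda_u(y)=w^{-1}\cos^2\big(\pi(y-u)/(2w)\big)$$
on this window. It has $\int\lambda_u'^2/\lambda_u=4\pi^2M/K$. From $\Pi_\sigma$, estimate $y$ by the projection of $\hat Y$ onto the window if $\sigma=T$, and by $u$ otherwise. The squared error is at most $K/M$, so
$$\int\lambda_u(y)\Big(\mathsf E_y\min\{M(\hat Y-y)^2,K\}+K\Pr\nolimits_y(\sigma<T)\Big)dy\ge\frac1{\int\lambda_u(J_{j+1}+e_M)+4\pi^2/K}.$$
Multiply by $\mu(u)$ and integrate over the admissible $u$, which fill $A$ up to measure $o(1)$. By (16) and the continuity of $\mu$ and $J_{j+1}$,
$$\liminf_{M\to\infty}\mathsf E\big[1_{\{Y\in A\}}\min\{M(\hat Y-Y)^2,K\}\big]\ge\int_A\frac{\mu(u)\,du}{J_{j+1}(u)+4\pi^2/K}.$$
Let $K\to\infty$. Up to finitely many points, any interval is exhausted by finite disjoint unions of such intervals $A$. ∎

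## Appendix E: Proof of the Achievability Parts of Theorems 1 and 2

For each $\eta>0$ we construct a sequence with two properties. Its leakage is at most $C_\eta$ times the stated threshold. The law of $(Y,\sqrt M(\hat Y-Y))$ is eventually within Prokhorov distance $\eta$ of the target. Letting $\eta\to0$ slowly enough with $M$ then meets the budget $B_M$ and proves the claims.

Fix a compact set $G$ of regular interior points with $\Pr(Y\in G)$ close to one. Write $G_\rho$ for its closed $\rho$-neighborhood. Take $\rho$ so small that $G_{4\rho}$ consists of regular interior points. Constants may depend on $G$ and $\rho$. Each sensor speaks at most once and otherwise sends a fixed symbol. If a scheme halts early, its estimate is arbitrary.

**The first stage.** A group of $n_1$ sensors send their measurements. The cloud chooses $u_1$ to minimize the distance from $P_{u_1}$ to their empirical law, and halts if $u_1\notin G_\rho$. Injectivity, compactness and Hoeffding's inequality give
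$$\Pr\nolimits_y(|u_1-y|>\rho)\le Ce^{-cn_1}\quad\text{for all }y.$$
For $y\in G_{2\rho}$ we have $P_y'\ne0$, and hence $\|P_u-P_y\|\ge c|u-y|$ for all $u$. So, for every $y$ and every fixed $a\ge1$, the bound
$$\mathsf E_y\big[|u_t-y|^{2a}\,1_{\{\text{not halted after stage }t\}}\big]\le Cn_t^{-a}\tag{18}$$
holds at $t=1$.

**Later stages.** A stage has an order $j\le k$, a size $n$, a center $u\in G_{2\rho}$ and a closed search interval $\Omega\subseteq[u-2\rho,u+2\rho]$. In it, $n$ new sensors apply a $j$-private channel $Q$ that achieves $J_j(u)$. Put
$$\psi(o)=\frac{P_u'[Q_o]}{P_u[Q_o]},\qquad\theta(y)=\sum_o\psi(o)P_y[Q_o].$$
Let $\bar\psi$ be the average of $\psi$ over the messages. The new estimate $u^+$ minimizes $|\theta(\cdot)-\bar\psi|$ on $\Omega$.

Both $\psi$ and $\theta''$ are uniformly bounded, and $\theta'(u)=J_j(u)\ge c$. For small $\rho$, therefore, $\theta'\ge c/2$ on $\Omega$. Given the past and $Y=y$, a stage has three properties.

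(i) *Its leakage is at most $Cn|u-y|^{2j}$.* By (4), a sensor's posterior depends only on its own channel and message. Bounding divergence by $\chi^2$-divergence, its leakage is at most $\sum_{o,x}p(x)v_{x,y}[Q_o]^2/P_y[Q_o]$. Taylor's theorem at $u$ gives $|v_{x,y}[Q_o]|\le C|u-y|^j\|Q_o\|_1$. Also $P_y[Q_o]\ge c\|Q_o\|_1$ and $\sum_o\|Q_o\|_1=q$.

(ii) *If $y\in\Omega$, then $\mathsf E_y|u^+-y|^{2a}\le Cn^{-a}$.* This follows from $|u^+-y|\le C|\bar\psi-\theta(y)|$ and Hoeffding's inequality.

(iii) *If $n\to\infty$, $u\to y$ and $\Omega$ contains a fixed neighborhood of $y$, then $\sqrt n(u^+-y)$ converges in law to $\mathcal N(0,1/J_j(y))$.* Indeed, both $\operatorname{Var}_y\psi$ and $\theta'(y)$ tend to $J_j(y)$ by continuity. The central limit theorem for bounded triangular arrays and the mean value theorem then apply.

**Scheme I.** Stage $t\ge2$ has order $j_t$, size $n_t$, center $u_{t-1}$ and search interval $[u_1-\rho,u_1+\rho]$. Its output is $u_t$. The last stage uses all remaining sensors and outputs $\hat Y$. Separating the event $|u_1-y|>\rho$ and using (i) and (ii) gives
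$$L\le C\Big(n_1+\sum_{t\ge2}n_tn_{t-1}^{-j_t}+Me^{-cn_1}\Big).\tag{19}$$

For Theorem 1(a), put $\alpha=\alpha_{r,j}$ and $n_t=\lceil M^{\alpha\nu_t}\rceil$ for $t<r$. Use order $k$ in the intermediate stages and order $j$ in the last. Since $\nu_t-k\nu_{t-1}=1$ and $1-j\alpha\nu_{r-1}=\alpha$, the bound (19) is $O(M^\alpha)$. The last stage has $M-o(M)$ sensors, so (iii) gives the required limit for every $y\in G$.

For Theorem 2(b), use order one throughout. Start with $n_1=\lceil C\log M\rceil$ for a large $C$, double the size until it reaches $M/\log M$, and then run the last stage. Now (19) is $O(\log M)$, and (iii) applies again.

If $k=\infty$, there is $g\perp V_\infty$ with $\|g\|_\infty\le1$ and $P_y'[g]\not\equiv0$. Choose $G_{2\rho}$ to avoid the finitely many zeros of $P_y'[g]$. Replace the doubling stages by $\lceil M/\log M\rceil$ uses of the channel $(\mathbf 1\pm g)/2$, with $\psi=\pm1$. This stage leaks nothing and satisfies (ii). Its channel does not depend on $u_1$, so it can run in the first round.

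**Scheme II.** This proves Theorem 2(c). Let $\kappa=k$ if $k$ is finite, and $\kappa=2$ otherwise. Choose $G$ among the points $u$ at which (S) holds.

Let $\mathsf R_u$ be the orthogonal projection onto $V_1(u)^\perp$. The ratio $\|\mathsf R_u(P_y-P_u)\|/|y-u|$ extends continuously to $y=u$, where it is positive because $J_1(u)>0$. By (S) and compactness, for small $\rho$,
$$\|\mathsf R_u(P_y-P_u)\|\ge c_0|y-u|,\qquad u\in G_\rho,\ y\in\mathcal Y.\tag{20}$$
The *check channel* at $u$ consists of the $2q$ vectors $(\mathbf 1\pm\mathsf R_u\delta_z)/(2q)$, where $\delta_z$ runs over the coordinate vectors. It is 1-private at $u$, and its output provides a bounded unbiased estimate of $\mathsf R_uP_y$.

Fix an integer $b\ge8$ and put
$$n_t=\min\{b^{\kappa^t+t},\lfloor M/b\rfloor\}.$$
Let $t^*$ be the first index at which the second term is the minimum. For $t<t^*$ we have $n_{t+1}\le b^{1-t}n_t^\kappa$.

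For $1\le t<t^*$, round $t+1$ runs a stage of order $\kappa$, size $n_{t+1}$, center $u_t$ and search interval $[u_t-\rho,u_t+\rho]$. In the same round, $\lceil\sqrt{n_t}\rceil$ further sensors use the check channel at $u_t$. The scheme halts if their averaged estimate is farther than $c_0\rho/2$ from $\mathsf R_{u_t}P_{u_t}$, or if $u_{t+1}\notin G_\rho$. These rounds and the first use at most $6M/b$ sensors. The last stage has order one, size $\lfloor(1-6/b)M\rfloor$, center $u_{t^*}$ and a search interval of radius $\rho$.

If $|u_t-y|>\rho$, then by (20) and Hoeffding's inequality the check passes with probability at most $Ce^{-c\sqrt{n_t}}\le Cn_{t+1}^{-a}$. Otherwise (ii) applies. Hence (18) holds for all $t\le t^*$, with a constant independent of $t$ and $b$. By (i),
$$L\le C\Big(n_1+\sum_{t<t^*}\big(b^{1-t}+n_t^{-1/2}\big)+b\Big),$$
which is bounded in $M$.

Now let $y\in G$, and let $c_1\le\rho$ be a small constant. If $|u_t-y|\le c_1$, then the check passes and $|u_{t+1}-y|\le c_1$, except with probability at most $C/n_t$. So the scheme halts early with probability at most $C/b$. When it does not, (18) and (iii) give the limit law $\mathcal N(0,1/((1-6/b)J_1(y)))$. Taking $b$ large gives the required approximation. The number of rounds is $t^*+1\le\log_\kappa\log_2M+2$. ∎

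## Appendix F: Proof of Theorem 3

Rescale so that $\sigma_N=1$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function.

**Part (a).** Positivity and analyticity are clear. The probability of the lowest quantizer output is strictly decreasing in $y$, which gives injectivity.

For $g\in\mathbb R^q$, let $\Gamma_g(s)$ be the mean of $g$ at the quantized value of $s+N^i$. Then $W_{x,y}[g]=\Gamma_g(y+x)$. For nonconstant $g$,
$$\Gamma_g'(s)=e^{-s^2/2}\sum_{l<q}c_le^{t_ls}$$
with coefficients not all zero. By Rolle's theorem, this has at most $q-2$ zeros, counted with multiplicity. So $\Gamma_g$ has at most $q-1$ zeros whenever $g\ne0$. Hence every Hermite interpolation problem with at most $q$ conditions is solved by some $\Gamma_g$.

Suppose that $j\ge2$ and $jm\le q$. At every point of $y+\mathcal X$, prescribe the derivatives of orders $0,\dots,j-1$ to be $0,1,0,\dots,0$. Then $g\perp V_j(y)$ and $P_y'[g]=1$, so $k\ge j$. For (S), prescribe the value zero on $u+\mathcal X$ and the value one on the nonempty set $(y+\mathcal X)\setminus(u+\mathcal X)$. Then $g\perp V_1(u)$ and $(P_y-P_u)[g]>0$.

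Now let $m=2$. After a translation, $\mathcal X=\{0,d\}$ with $d>0$. Identify vectors of sum zero with their cumulative sums in $\mathbb R^{q-1}$. Then $V_j(y)$ is spanned by $v,\dots,v^{(j-1)}$, where
$$v(y)=\big(\Phi(t_l-y)-\Phi(t_l-y-d)\big)_l,\qquad P_y'=p(0)v'(y)-\big(\varphi(y+d-t_l)\big)_l.$$
The coordinates of $v$ are linearly independent functions, since otherwise a nonconstant $\Gamma_g$ would be periodic. As they are analytic, their Wronskian is not identically zero. Thus $V_{q-1}(y)=\mathbb R^{q-1}$ at regular points, and $k\le q-2$.

For $q\ge3$, it remains to show that $\det[v,\dots,v^{(q-3)},P_y']$ is not identically zero. It is entire in $y$, so we may let $y\to\infty$. Divide row $l$ by $\varphi(y-t_l)$. Up to exponentially small errors, the first column becomes
$$\int_0^\infty e^{-ys-s^2/2}e^{st_l}\,ds.$$
To the same precision, the column $v^{(a)}$, for $a\ge1$, becomes a Hermite polynomial of degree $a-1$ in $y-t_l$, up to sign. If $q\ge4$, subtract $p(0)v'$ from the last column and rescale it to $(e^{dt_l})_l$. If $q=3$, the last column is $-p(0)\mathbf 1$ up to an exponentially small error.

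After these normalizations, the determinant is a nonzero constant times $\int_0^\infty e^{-ys-s^2/2}\Lambda(s)\,ds$, plus an exponentially small error, where
$$\Lambda(s)=\begin{cases}\det[e^{st_l},1]_l,&q=3,\\ \det[e^{st_l},1,t_l,\dots,t_l^{q-4},e^{dt_l}]_l,&q\ge4.\end{cases}$$
The columns after the first are independent by Rolle's theorem, and the vectors $(e^{st_l})_l$ span $\mathbb R^{q-1}$. So $\Lambda$ is a nonzero exponential sum. If its Taylor series at zero starts with $\lambda s^a$, the integral is asymptotic to $\lambda\,a!\,y^{-a-1}$. This dominates the error, and hence $k=q-2$.

**Part (b).** A quantizer with $2m$ levels shows that $J^*>0$.

For the converse, read $u[f]$ as an integral and leave the $f_{i,l}$ unnormalized. Equations (3), (4), (6) and (7) remain valid. We show that, for every $\zeta>0$,
$$F(Q,y)\le J^*+\zeta+C_\zeta\sum_{o,x}|v_{x,y}[Q_o]|.\tag{21}$$
By translation we may take $y=0$. Choose a basis $(b_a)$ of $V_1(0)$ and bounded functions $(g_a)$ dual to it. Put $\mathsf Pf=\sum_ab_a[f]g_a$. Then $\mathsf P\mathbf 1=0$, and (5) again defines a 1-private channel, with $\eta$ at most a constant times the sum in (21).

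The quantity $\sqrt{F(Q,0)}$ is the $L^2$ norm of the conditional expectation of the score given the output. Replacing the score by a sufficiently close bounded function in $L^2$ therefore changes $F$ by at most $\zeta/2$, for all channels at once. For a bounded score, the Lipschitz argument of Appendix B applies. This proves (21).

Use (21) in place of (1) in the case $j=0$ of Appendix D, with $A$ any closed interval. This shows that the sequence is limited by $J^*+\zeta$. Then let $\zeta\to0$.

For achievability, fix a channel $Q$ that is 1-private at zero and has $F(Q,0)$ close to $J^*$. Run Scheme II with $\kappa=2$ on measurements quantized to $2m$ levels. In its last stage, with center $u$, let the sensors instead apply $Q$ to $Z^i-u$. The finitely many output probabilities are positive and smooth in $y-u$, which ranges over a compact set. So (i)–(iii) hold with $j=1$ and with $F(Q,0)$ in place of $J_1$. The diagonal argument of Appendix E then attains $J^*$.

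For three rounds, choose $\kappa\ge2$ with $1/(2+\kappa)<\epsilon$, and quantize to $\kappa m$ levels. Run Scheme I with
$$n_1=\lceil M^{1/(2+\kappa)}\rceil,\qquad n_2=\lceil M^{(1+\kappa)/(2+\kappa)}\rceil,$$
order $\kappa$ in the second stage, and the same last stage. By (19), the leakage is $O(M^{1/(2+\kappa)})=o(M^\epsilon)$, and the diagonal argument applies again. ∎
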